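\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath,natbib,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{The Limits of Convex Losses in Robust Seriation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recanati, Servant, Vert and d'Aspremont make seriation robust by truncating the 2-SUM loss, which they then relax to a Huber loss. We determine the price of this relaxation for exact minimizers, when a band matrix of size $n$ and bandwidth $\delta$ receives about $s$ independent uniform outliers, with density at most $1/2$. For any convex loss that is fixed in advance and positive at $n/4$, once $s\geq C\delta^4$ all minimizers are likely to misplace an element by a constant fraction of $n$. For large $\delta$ and $n\geq\delta^4$, the Huber loss attains this bound up to a constant factor. For large $\delta$ and $n\geq\delta^2\log^2\delta$, the absolute Kendall correlation of its minimizers with the truth falls from nearly one to nearly zero at $s\asymp\delta^4$. In the same range, a Huber loss of width $w\in[\delta,n]$, which is 2-SUM for $w=n$, first breaks down at $s\asymp\delta^6/w^2$, provided this number is large. In contrast, for large $\delta$ the truncated loss withstands order $n^{2-O(1/\delta)}$ outliers.
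\end{abstract}
\maketitle

\section{Introduction}
Seriation asks for an ordering of $n$ elements in which similar elements are close to each other. Given a symmetric similarity matrix $A$ and a nondecreasing loss $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$, a standard formulation is
\begin{equation}\tag{$\phi$-SUM}\label{eq:sum}
\begin{array}{ll}
\mbox{minimize} & \sum_{i<j}A_{ij}\,\phi(|\pi_i-\pi_j|)\\
\mbox{such that} & \pi\in\cP_n,
\end{array}
\end{equation}
where $\cP_n$ is the set of permutations of $[n]=\{1,\dots,n\}$ and $\pi_i$ is the position of element $i$. The case $\phi(x)=x^2$ is 2-SUM. If $A$ is a permuted Robinson matrix, a correct order can be found by a spectral method \citep{Atkins}, and it solves \eqref{eq:sum} for every such loss \citep{Fogel,Laurent}.

The loss matters when there are outliers. In genome assembly, overlapping reads produce a band of width $\delta$, and repeats add $s$ entries outside it. \citet{RSVA} proposed the truncated loss $\min(x^2,\delta^2)$ for such matrices. They proved that for $s\leq n-\delta-1$ the true order minimizes both this objective, called R2SUM, and the $\ell_1$ distance to the strong Robinson matrices. To use convex optimization, they then replaced the truncated loss by the Huber loss
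\[
h_w(x)=\begin{cases}x^2&\mbox{if }x\leq w,\\ w(2x-w)&\mbox{if }x>w,\end{cases}
\]
with $w=\delta$, and tested the resulting problem, HuberSUM, on bands with random outliers. \citet{Evang} use a related pseudo-Huber loss. We ask how many outliers HuberSUM tolerates, and whether another convex loss could tolerate more.

The closest theory concerns rings hidden in random graphs. \citet{CLR} analyze common-neighbor counting, and also spectral ordering for neighborhoods larger than $n^{7/8}$. \citet{DWXY} find sharp recovery thresholds for maximum likelihood, which in the unweighted case uses a bounded, zero-one loss. Error bounds for dense Robinson models are given by \citet{Natik}, \citet{JS} and \citet{IGV}. We know of no earlier result that locates the breakdown of HuberSUM or limits convex seriation losses as a class.

Our contribution has three parts. In Section~\ref{sec:lower}, we show that $C\delta^4$ random outliers defeat every fixed convex loss with $\phi(n/4)>0$, in maximum displacement, however large $n$ is. In Section~\ref{sec:huber}, we show for large $\delta$ and $n\geq\delta^4$ that HuberSUM matches this bound, so no such loss improves on it by more than a constant factor. For large $\delta$ and $n\geq\delta^2\log^2\delta$, we also show that HuberSUM passes from recovery to no correlation at order $\delta^4$, and that the first breakdown of $h_w$, $\delta\leq w\leq n$, occurs at order $\delta^6/w^2$ when this number is large. In Section~\ref{sec:trunc}, we check that R2SUM tolerates order $n^{2-200/\delta}$ outliers for $\delta\geq400$. Thus, at a fixed large bandwidth, relaxing the loss turns an almost quadratic tolerance into a bounded one.

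The exponents come from a comparison in the spirit of \citet{ImryMa}. Cutting the band and reversing a piece stretches about $\delta^2$ pairs, while the effect on the outliers fluctuates like $\sqrt s$ pairs. Folding the band costs about $n\delta^3$ under $h_w$, against fluctuations of order $wn\sqrt s$. Our proofs turn these heuristics into bounds. The idea of playing a bounded boundary cost against the fluctuations of the disorder was made rigorous for spin systems by \citet{AW}.

\section{Robust Seriation with Random Outliers}\label{sec:lower}
\subsection{Problem setting}
We label the elements so that the true order is the identity, written $\id$.

\begin{definition}
Let $1\leq\delta<n$ be integers and let $0<q\leq1/2$. Let $B$ be the set of pairs $\{i,j\}\subset[n]$ with $1\leq|i-j|\leq\delta$, and let $G$ contain each pair independently with probability $q$. The matrix $A$ is the adjacency matrix of $B\cup G$, and $s=qn^2$.
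\end{definition}

The expected number of nonzero entries outside the band is $(1-O(\delta/n))s$. This is the synthetic model of \citet{RSVA}, with independent outliers in place of a fixed number of them.

For a pair $e=\{i,j\}$ and a set of pairs $E$, we write
\[
|e|_\pi=|\pi_i-\pi_j|,\qquad f_E(\pi)=\sum_{e\in E}\phi(|e|_\pi).
\]
A \emph{minimizer} is a global minimizer of $f_{B\cup G}$ over $\cP_n$. The flip $T\pi=(n+1)\mathbf 1-\pi$ preserves the objective, so we measure errors by
\[
d_\infty(\pi)=\frac1n\min_{\pi'\in\{\pi,T\pi\}}\|\pi'-\id\|_\infty,
\qquad
d_1(\pi)=\frac1{n^2}\min_{\pi'\in\{\pi,T\pi\}}\|\pi'-\id\|_1.
\]
If $\tau(\pi)$ is the Kendall correlation of $\pi$ with $\id$, then $1-|\tau(\pi)|$ and $d_1(\pi)$ agree up to absolute constant factors \citep{DG}.

\subsection{A lower bound for convex losses}
We need only one property of the loss. For some $\omega\in(0,1]$,
\begin{equation}\label{eq:growth}
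\phi(n/4)>0,\qquad \phi(y)-\phi(x)\geq\omega\,\frac{y-x}{n}\,\phi(n/4)\quad\mbox{for } n/4\leq x\leq y\leq n.
\end{equation}
Every convex loss with $\phi(n/4)>0$ satisfies \eqref{eq:growth} with $\omega=1$. The loss may depend on $n$, $\delta$ and $s$, but not on $G$.

\begin{theorem}\label{th:lower}
For every $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $\varepsilon$, with the following property. If $\phi$ satisfies \eqref{eq:growth} and $s\geq C\delta^4/\omega^2$, then with probability at least $1-\varepsilon$ every minimizer has $d_\infty(\pi)>c$.
\end{theorem}

\begin{proof}
Choose $k$ with $2^{-k}\leq\varepsilon/2$, and set $b=\lfloor n/(16k)\rfloor$ and $c=1/(512k)$. Since $n^2\geq2s\geq2C\delta^4$, for large $C$ we have $n\geq16\delta$ and $b\geq n/(32k)\geq8$.

Split the first $kb$ indices into intervals $I_1,\dots,I_k$ of length $b$. Let $\Gamma$ be the group of $2^k$ permutations that reverse some of these intervals and fix all other indices. Obtain $B'$ from $B$ by deleting the pairs that cross the right end of some $I_l$. At most $k\delta^2$ pairs are deleted, and $B'$ is invariant under $\Gamma$. For $\sigma\in\Gamma$, put
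\[
\cU_\sigma=\{\pi\circ\sigma:d_\infty(\pi)\leq c\},\qquad F_\sigma=\min_{\pi\in\cU_\sigma}f_{B'\cup G}(\pi).
\]
The law of $G$ is also invariant under $\Gamma$. Each $\sigma$ is therefore equally likely to have the strictly smallest $F_\sigma$, and this probability is at most $2^{-k}$.

For $\pi\in\cU_\sigma$, the lengths $|e|_\pi$ and $|e|_\sigma$ differ by at most $2cn\leq b/8$. A deleted pair thus has length at most $\delta+2b+b/8\leq n/4$. Hence, on each $\cU_\sigma$,
\[
f_{B'\cup G}\leq f_{B\cup G}\leq f_{B'\cup G}+a,\qquad a=k\delta^2\phi(n/4).
\]
If a minimizer lies in $\cU_{\id}$, then $F_{\id}\leq F_\sigma+a$ for all $\sigma$. In that case either $F_{\id}$ is strictly smallest, or $|F_{\id}-F_\sigma|\leq a$ for some $\sigma\neq\id$.

Fix $\sigma\neq\id$ and an interval $I_l$ that it reverses. Let $X$ consist of the pairs joining the first $\lfloor b/4\rfloor$ indices of $I_l$ to the last $\lfloor n/4\rfloor$ indices of $[n]$. Each $e\in X$ lies outside $B$ and satisfies $|e|_{\id}\geq|e|_\sigma+b/2$ and $|e|_\sigma\geq n/2$. Its smallest length $y$ on $\cU_{\id}$ and its largest length $x$ on $\cU_\sigma$ therefore satisfy $x\geq n/2$ and $y\geq x+b/4$. Adding $e$ to $G$ raises $F_{\id}$ by at least $\phi(y)$ and $F_\sigma$ by at most $\phi(x)$. By \eqref{eq:growth}, it raises $F_{\id}-F_\sigma$ by at least $\omega\phi(n/4)/(128k)$.

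We finish with the chain argument of \citet{Erdos} and \citet{Lubell}. Condition on $G\setminus X$. Generate $G\cap X$ by ordering $X$ uniformly at random and taking its first $M$ pairs, where $M$ is an independent binomial variable with parameters $|X|$ and $q$. For each ordering, at most $1+256k^2\delta^2/\omega$ values of $M$ give $|F_{\id}-F_\sigma|\leq a$. Each value has probability $O((q|X|)^{-1/2})=O(\sqrt{k/s})$. The probability that a minimizer lies in $\cU_{\id}$ is thus at most
\[
2^{-k}+O\!\left(\frac{2^kk^{5/2}\delta^2}{\omega\sqrt s}\right),
\]
which is at most $\varepsilon$ for large $C$.
\end{proof}

Mild nonconvexity does not help. The loss $x^p$ with $0<p<1$ satisfies \eqref{eq:growth} with $\omega=p$. Even $\log(1+x)$ satisfies it with $\omega$ of order $1/\log n$, and so fails at order $\delta^4\log^2n$.

\section{The Huber Relaxation}\label{sec:huber}
In this section $\phi=h_w$ with $50\leq\delta\leq w\leq n$. We set
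\[
s_w=\delta^6/w^2,\qquad \cE(\pi)=f_B(\pi)-f_B(\id).
\]
Note that $h_w$ is $2w$-Lipschitz and that $f_B(\id)\leq n\delta^3$.

\subsection{Band and noise estimates}
We use two lemmas, both proved in the Supplementary Material. The first says that a permutation with small $\cE$ is close to the truth. Let $\cut(S)$ be the number of pairs of $B$ with exactly one end in $S$. Given $\pi$, write $S_t=\{i:\pi_i\leq t\}$, and call $t\in[n-1]$ \emph{bad} if $\cut(S_t)>0.6\,\delta^2$.

\begin{lemma}\label{lem:band}
Every $S\subset[n]$ satisfies $\cut(S)\geq\cut([\,|S|\,])$. Every $\pi$ satisfies $\cE(\pi)\geq0$ and has at most $12\cE(\pi)/\delta^3$ bad values. After flipping $\pi$ if necessary, $|S_t\triangle[t]|\leq54\delta$ for all $t\in(108\delta,n-108\delta)$ that are not bad. Consequently,
\[
d_1(\pi)\leq\frac{12\,\cE(\pi)}{n\delta^3}+\frac{270\,\delta}{n}.
\]
\end{lemma}

The second lemma limits what a permutation can gain by adapting to the outliers.

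\begin{lemma}\label{lem:noise}
Let $X$ be a set of pairs, let $(g_e)_{e\in X}$ be independent Bernoulli variables of mean $p\leq2q$, and put $N(\pi)=\sum_{e\in X}(g_e-p)h_w(|e|_\pi)$.
\begin{enumerate}
\item[(i)] For $0<\theta\leq1$,
\[
\E\max_\pi\,[-N(\pi)-2\theta f_B(\pi)]\leq n\delta^3\Big(2\theta+\frac{1600\,s}{\theta s_w}\Big)+\rho,
\qquad \rho\leq\frac{240\,wns}{\theta\delta}.
\]
Moreover, for fixed $\theta$ and $\Lambda$ we have $\rho=o(n\delta^3)$ as $\delta\to\infty$, uniformly over $n\geq\delta^2\log^2\delta$, $w$, and $s\leq\Lambda s_w$.
\item[(ii)] Given $\Lambda,\Lambda'\geq1$ and $\eta>0$, there are $m,\delta_0,s_0$ such that, for $\delta\geq\delta_0$, $n\geq\delta^2\log^2\delta$ and $s_0\leq s\leq\Lambda s_w$,
\[
\E\max_{\pi\in\cC}\,[N(\id)-N(\pi)]\leq\eta n\delta^3,\qquad
\cC=\{\pi:f_B(\pi)\leq\Lambda'n\delta^3,\ \|\pi-\id\|_1\leq n^2/m\}.
\]
\end{enumerate}
\end{lemma}

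\subsection{From HuberSUM to 2-SUM}
We first locate the breakdown for each width $w$.

\begin{theorem}\label{th:width}
Let $n\geq\delta^2\log^2\delta$ and $\delta\leq w\leq n$. For every $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $\varepsilon$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\delta\geq\delta_0(\varepsilon)$ and $s\leq cs_w$, then with probability at least $1-\varepsilon$ every minimizer has $d_1(\pi)\leq\varepsilon$.
\item[(b)] For every $\Lambda\geq C$ there is $c'=c'(\varepsilon,\Lambda)>0$ with this property. If $\delta$ and $s_w$ are large enough in terms of $\varepsilon$ and $\Lambda$, and $Cs_w\leq s\leq\Lambda s_w$, then with probability at least $1-\varepsilon$ every minimizer has $d_1(\pi)\geq c'$.
\end{enumerate}
\end{theorem}

\begin{proof}
Define $N$ as in Lemma~\ref{lem:noise}, with $X$ the complement of $B$ and $g_e$ the indicator of $e\in G$. The sum of $h_w(|e|_\pi)$ over all pairs does not depend on $\pi$, so
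\begin{equation}\label{eq:split}
f_{B\cup G}=(1-q)f_B+N+\mbox{constant}.
\end{equation}
Every minimizer thus satisfies $\cE(\pi)/2\leq N(\id)-N(\pi)$. For $\theta\leq1/8$, this gives $\cE(\pi)\leq4[N(\id)-N(\pi)-2\theta\cE(\pi)]$. Since $\E N(\id)=0$, Lemma~\ref{lem:noise}(i) shows that, for bounded $s/s_w$,
\begin{equation}\label{eq:excess}
\E\max_{\pi\text{ minimizer}}\cE(\pi)\leq4n\delta^3\Big(4\theta+\frac{1600\,s}{\theta s_w}+o(1)\Big).
\end{equation}
Take $\theta$ small and $c=\theta^2$. Markov's inequality and Lemma~\ref{lem:band} prove (a).

For (b), we construct folds. Fix a large integer $k$, put $b=\lfloor n/(12k^3)\rfloor$, and split the first $3kb$ indices into intervals $I_1,\dots,I_k$ of length $3b$. Let $\sigma_l$ fix all indices outside $I_l$, and send the successive elements of $I_l$ to the relative positions
\[
1,4,\dots,3b-2,\quad 3b-1,3b-4,\dots,2,\quad 3,6,\dots,3b.
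\]
Consecutive indices land at distance at most $3$, so $f_B(\sigma_l)\leq9n\delta^3$.

Write $N(\id)-N(\sigma_l)=Y_l+R_l$, where $Y_l$ collects the pairs joining $I_l$ to an index outside $I_1\cup\dots\cup I_k$. The $Y_l$ are independent and centered, and every coefficient in $Y_l$ or $R_l$ is at most $6wb$ in absolute value. At least $b/2$ elements of $I_l$ move right by at least $b/2$. Their distances to the last $\lfloor n/4\rfloor$ indices stay above $n/2$, where $h_w$ has slope at least $w$. Hence $\operatorname{Var}Y_l\geq v^2:=c_0qnw^2b^3$ for an absolute constant $c_0>0$.

The Berry--Esseen error for $Y_l$ is $O(wb/v)=O(\sqrt{k^3/s})$, so $Y_l\geq v/4$ with probability at least $1/3$ when $s$ is large. The sum $R_l$ involves at most $9kb^2$ pairs, so $\operatorname{Var}R_l=O(v^2/k^2)$. With probability at least $1-(2/3)^k-O(1/k)$, some $l$ therefore has
\[
N(\id)-N(\sigma_l)\geq v/8\geq c_k\sqrt{s/s_w}\;n\delta^3,
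\]
where $c_k>0$ depends only on $k$. Choose $k$ so that this probability is at least $1-\varepsilon/3$, and then $C\geq1$ so that $c_k\sqrt C\geq11$. Comparing a minimizer $\pi$ with $\sigma_l$ in \eqref{eq:split} gives $N(\pi)\leq N(\sigma_l)+9n\delta^3$, and so
\begin{equation}\label{eq:gain}
N(\id)-N(\pi)\geq2n\delta^3.
\end{equation}

By \eqref{eq:excess} with $\theta=1/8$, there is $\Lambda'=\Lambda'(\varepsilon,\Lambda)\geq1$ such that all minimizers have $f_B\leq\Lambda'n\delta^3$ with probability at least $1-\varepsilon/3$. Apply Lemma~\ref{lem:noise}(ii) with $\eta=\varepsilon/3$. The maximum there is nonnegative because $\id\in\cC$, so with probability at least $1-\varepsilon/3$ no member of $\cC$ satisfies \eqref{eq:gain}. On these three events, every minimizer has $\|\pi-\id\|_1>n^2/m$. Flips of minimizers are minimizers, so (b) holds with $c'=1/m$.
\end{proof}

In particular, when $\delta^2\log^2\delta\leq n\ll\delta^3$, passing from 2-SUM to HuberSUM postpones the first breakdown by a factor of order $(n/\delta)^2$.

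\subsection{Optimality among convex losses}
To match Theorem~\ref{th:lower} in its own metric, we must rule out even one distant element.

\begin{theorem}\label{th:sup}
Let $\phi=h_\delta$. For every $\varepsilon\in(0,1)$ there are $c,\delta_0>0$ such that, if $\delta\geq\delta_0$, $n\geq\delta^4$ and $s\leq c\delta^4$, then with probability at least $1-\varepsilon$ every minimizer has $d_\infty(\pi)\leq\varepsilon$.
\end{theorem}

\begin{proof}
For small $c$ and large $\delta$, the following hold together with probability at least $1-\varepsilon$. Every minimizer has at most $\varepsilon n/10$ bad values, by \eqref{eq:excess} and Lemma~\ref{lem:band}. We have $|G|\leq10^{-5}\varepsilon n$, since $\E|G|\leq cn$. All degrees in $G$ are at most $\delta/216$, since a degree of at least $j\geq1$ occurs with probability at most $n(s/n)^j/j!\leq\delta^4/j!$.

Orient a minimizer $\pi$ as in Lemma~\ref{lem:band}, and suppose that $|\pi_z-z|>\varepsilon n$ for some $z$. Reversing both indices and positions if necessary, assume $\pi_z>z+\varepsilon n$. Choose $t\in[z+\varepsilon n/4,z+\varepsilon n/2]$ that is not bad, so that $|S_t\triangle[t]|\leq54\delta$. The interval $(z,t]$ contains more than $54\delta$ disjoint intervals of $\delta$ indices, so one of them, $W$, lies in $S_t$. Put
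\[
Z=\{i<\min W:\pi_i>t\},\qquad D=\sum_{i\in Z}(\pi_i-t).
\]
Then $z\in Z$, $|Z|\leq54\delta$ and $D\geq\varepsilon n/2$. Every neighbor of $Z$ in $B$ lies in $Z\cup S_t$.

Let the vector $x$ equal $t$ on $Z$ and $\pi$ elsewhere. By Lemma~\ref{lem:band}, each $Z'\subset Z$ has $\cut(Z')\geq\delta\min(|Z'|,\delta)/2\geq\delta|Z'|/108$. Therefore
\[
\sum_{e\in B,\ e\cap Z\neq\emptyset}(|e|_\pi-|e|_x)=\sum_{u\geq t}\cut(\{i\in Z:\pi_i>u\})\geq\frac{\delta D}{108}.
\]
Obtain $\pi'$ by moving $Z$ to the positions $t+1,\dots,t+|Z|$ and keeping the relative order of the other elements. Every pair has $|e|_{\pi'}\leq|e|_x+|Z|$. A pair that avoids $Z$ and is not separated by $S_t$ does not get longer.

Only $O(\delta^2)$ pairs of $B$ meet $Z$ or are separated by $S_t$. For these we use $2\delta y-\delta^2\leq h_\delta(y)\leq2\delta y$, and for the outliers we use the Lipschitz bound. This gives
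\[
\frac{f_{B\cup G}(\pi')-f_{B\cup G}(\pi)}{2\delta}
\leq-\frac{\delta D}{108}+O(\delta^3)+\frac{\delta D}{216}+54\delta|G|.
\]
The right side is at most $-\delta\varepsilon n/1000+O(\delta^3)<0$, a contradiction.
\end{proof}

\subsection{Loss of correlation}
Above its threshold, HuberSUM fails for the bulk of the elements.

\begin{theorem}\label{th:nothing}
Let $\phi=h_\delta$. For every $\varepsilon\in(0,1)$ there are $C,\delta_0$ such that, if $\delta\geq\delta_0$ and $s\geq C\delta^4$, then with probability at least $1-\varepsilon$ every minimizer has $|\tau(\pi)|\leq\varepsilon$.
\end{theorem}

\begin{proof}
Divide the loss by $2\delta n$. A pair then costs $|e|_\pi/n+O(\delta/n)$, a number in $[0,1]$. Fix an even $K$, and split $[n]$ into $K$ intervals of length $\lfloor n/K\rfloor$ and a remainder. Let $B'$ keep the pairs of $B$ that lie within one part, so that $|B\setminus B'|\leq K\delta^2$. Fix a union $U$ of $K/2$ intervals, and let $V$ be the union of the other $K/2$. Let $X$ be the set of pairs between $U$ and $V$ that are not in $B$.

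Given $\pi$, let $F_S(y)$ be the fraction of $i\in S$ with $\pi_i\leq y$, and put
\[
D_U(\pi)=\frac1n\sum_{y=1}^n\big(F_U(y)-F_V(y)\big)^2.
\]
The function $\bar F=(F_U+F_V)/2$ equals $y/n+O(K/n)$. The fraction of pairs in $U\times V$ separated by $S_y$ is $2\bar F(1-\bar F)+(F_U-F_V)^2/2$. Summing over $y$ gives
\begin{equation}\label{eq:cross}
\frac{f_X(\pi)}{n^2}=\frac1{12}+\frac{D_U(\pi)}8+O\Big(\frac{K+\delta}n\Big).
\end{equation}

Choose $\pi^0$ uniformly among the permutations minimizing $f_{B'\cup G}$. Its law is invariant under exchanges of the $K$ intervals. For uniform signs $\epsilon_1,\dots,\epsilon_K$ with sum zero,
\begin{equation}\label{eq:signs}
\E\Big(\frac2K\sum_a\epsilon_ax_a\Big)^2=\frac4{K(K-1)}\sum_a(x_a-\bar x)^2.
\end{equation}
Hence $\E D_U(\pi^0)\leq1/(K-1)$.

We now add a few outliers. Fix $\gamma\in(0,1)$, and obtain $G_1$ from $G_0=G$ by adding each pair of $X\setminus G$ independently with probability $q'=\gamma\sqrt s/n^2\leq q$. Pairs of $X$ belong to $G_1$ with probability $q_1=q+(1-q)q'$. The Kullback--Leibler divergence of the law of $G_1$ from that of $G$ is at most $|X|(q_1-q)^2/(q(1-q))\leq\gamma^2/4$. By Pinsker's inequality, these laws are within $\gamma$ in total variation.

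Let $\pi^1$ be a permutation minimizing $f_{B\cup G_1}$ with the largest $D_U$, chosen as a function of $G_1$. Put $Z=G_1\setminus G$. The choice of $\pi^0$ gives $f_{B\cup G}(\pi^0)\leq f_{B\cup G}(\pi^1)+K\delta^2$. The optimality of $\pi^1$ then gives
\begin{equation}\label{eq:sprinkle}
f_Z(\pi^1)\leq f_Z(\pi^0)+K\delta^2.
\end{equation}
Write $q_0=q$ and $N_j=f_{G_j\cap X}-q_jf_X$. Given $G_1$, each pair of $G_1\cap X$ lies in $Z$ with probability $(1-q)q'/q_1$. Given $G$ and $\pi^0$, each pair of $X\setminus G$ lies in $Z$ with probability $q'$. Thus
\begin{align*}
\E f_Z(\pi^1)&=(1-q)q'\,\E\big[f_X(\pi^1)+N_1(\pi^1)/q_1\big],\\
\E f_Z(\pi^0)&=(1-q)q'\,\E\big[f_X(\pi^0)-N_0(\pi^0)/(1-q)\big].
\end{align*}
Comparison with the identity shows that $\E f_B(\pi^j)\leq(K+1)\delta^2+s$. In the present normalization, Lemma~\ref{lem:noise}(i) with $\theta=\delta^{-1/2}$ yields
\[
\E[-N_j(\pi^j)]\leq2\theta\,\E f_B(\pi^j)+\delta^2+\frac{1000\,s}{\theta\delta}=O\big(K\delta^2+s/\sqrt\delta\big).
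\]
Take expectations in \eqref{eq:sprinkle}, divide by $(1-q)q'n^2$, and use \eqref{eq:cross}. Replacing $G_1$ by $G$ costs at most $\gamma$, so
\begin{equation}\label{eq:DU}
\E\max_{\pi\text{ minimizer}}D_U(\pi)=O\Big(\gamma+\frac1K+\frac{K\delta^2}{\gamma\sqrt s}+\frac1{\sqrt\delta}+\frac{K+\delta}n\Big).
\end{equation}
Since $n^2\geq2s$, the right side can be made arbitrarily small by choosing first $\gamma$ and $K$, and then $C$ and $\delta_0$.

Finally, fix an even $r$ and $\eta>0$. Take $K$ divisible by $r$, and group the intervals into $r$ equal consecutive runs $J_1,\dots,J_r$. Average \eqref{eq:DU} over the unions $U$ of $r/2$ runs, and apply \eqref{eq:signs} with $r$ in place of $K$. By Markov's inequality, with probability at least $1-\varepsilon$, all the quantities $n^{-1}\sum_y(F_{J_a}(y)-y/n)^2$ are as small as we wish, for all minimizers. Since $F_{J_a}$ is monotone, we can thus ensure that $|F_{J_a}(y)-y/n|\leq\eta$ for all $a$ and $y$.

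For $a\neq a'$, the fraction of $(i,j)\in J_a\times J_{a'}$ with $\pi_i<\pi_j$ is then $1/2+O(\eta+1/n)$. Hence $|\tau(\pi)|=O(\eta+1/r+K/n)$, which proves the theorem.
\end{proof}

\section{The Truncated Loss}\label{sec:trunc}
The barrier above is caused by the loss, since the data determine the order at much higher noise levels. This is expected from \citet{DWXY}. We verify it for R2SUM itself. The optimality of the true order was observed by \citet{RSVA}, so our task is to control all the other minimizers.

\begin{proposition}\label{prop:trunc}
Let $\phi(x)=\min(x^2,\delta^2)$, $\delta\geq400$ and $s\leq2^{-60}n^{2-200/\delta}$. With probability at least $1-2/n$, every minimizer has $d_\infty(\pi)=O(\delta/n)$.
\end{proposition}

\begin{proof}
The objective is a constant minus $\sum_{e\in B\cup G}(\delta^2-|e|_\pi^2)_+$. This sum is at most the same sum over all pairs, which does not depend on $\pi$, and the identity attains this bound. In any minimizer, every $\delta$ consecutive positions therefore hold a clique of $B\cup G$.

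Put $k=\lfloor\delta/50\rfloor$, so that $q\leq2^{-60}n^{-3/k}$. Except with probability $n^{2k}q^{k^2}+n^22^{\delta+1}q^k\leq2/n$, the graph $G$ contains no $K_{k,k}$, and no index has $k$ neighbors in $G$ within an interval of $\delta+1$ indices. Consider a clique $v_1<\dots<v_\delta$. The first property gives $v_{\delta-k+1}-v_k\leq\delta$. The second then gives $v_{\delta-2k+2}\leq v_1+\delta$ and $v_{2k-1}\geq v_\delta-\delta$. It follows that
\[
v_\delta-v_1\leq2\delta-(\delta-4k+3)\leq1.08\,\delta.
\]

For $0\leq t\leq n-\delta$, let $\ell_t$ be the smallest index held by the positions $t+1,\dots,t+\delta$. These indices lie among the first $1.1\delta$ integers from $\ell_t$ on. Counting the union and the intersection of two such cliques gives
\[
|\ell_{t+j}-\ell_t|\geq j-0.1\delta\quad(j\leq\delta),\qquad
|\ell_{t+j}-\ell_t|\leq j+0.1\delta\quad(j<\delta).
\]
Let $g=\lfloor\delta/2\rfloor$. Two consecutive increments of $\ell_0,\ell_g,\ell_{2g},\dots$ cannot have opposite signs, since their sum would then have size at most $0.2\delta<2g-0.1\delta$. So this sequence is monotone, with steps of size at least $0.39\delta$. The index at any position is within $O(\delta)$ of $\ell_t$, for the multiple $t\leq n-\delta$ of $g$ nearest to that position. Up to a flip, two elements can thus be inverted only if their positions differ by $O(\delta)$, which proves the claim.
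\end{proof}

\section{Comparison with Published Experiments}
\citet{RSVA} report their results as a function of $s/(n-\delta-1)$. Our theorems suggest that, for HuberSUM, the relevant quantity is $s/\delta^4$. Table~\ref{tb} regroups some of their supplementary results accordingly. At equal $s$ and $\delta$, doubling $n$ changes little, while doubling $\delta$ restores recovery. This is only an illustration, because the solver is heuristic, the sizes are small, and the standard deviations for $\delta=10$ are large.

\begin{table}[ht]
\caption{Mean Kendall-$\tau$ of the HuberSUM solver H-UBI, from \citet{RSVA}. The approximate value of $s$ is in parentheses.}\label{tb}
\begin{tabular}{ccccc}
\toprule
$n$&$\delta$&$s\approx200$&$s\approx450$&$s\approx900$\\
\midrule
100&10&0.88 (222)&0.75 (445)&0.54 (890)\\
200&10&0.82 (189)&0.69 (472)&0.57 (945)\\
200&20&0.99 (179)&0.98 (448)&0.97 (895)\\
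\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
For large $\delta$ and $n\geq\delta^4$, HuberSUM tolerates order $\delta^4$ random outliers, and no fixed convex loss that is positive at $n/4$ does better. Within \eqref{eq:sum}, a tolerance that grows polynomially with $n$ at fixed $\delta$ requires a loss whose slope nearly vanishes somewhere at long range, as that of the truncated loss does.

Our results concern global minimizers, and do not cover methods that first filter or reweight the entries of $A$. For $w\gg\delta$, we proved failure when $s/s_w$ is large but bounded, and when $s\geq C\delta^4$. We have not proved it throughout the range in between.

\section{Supplementary Material}
\subsection{Cuts of the band: proof of Lemma~\ref{lem:band}}
The number $\cut(S)$ equals $|B|$ minus the numbers of pairs of $B$ inside $S$ and inside its complement. Closing the gaps of a set cannot decrease its number of internal pairs. Hence $\cut(S)\geq\cut([\,|S|\,])$.

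The function $\psi(x)=h_w(x)-\delta x$ is nonpositive on $[0,\delta]$ and nonnegative beyond. Among all sets of pairs, $B$ therefore minimizes the sum of $\psi(|i-j|)$. Comparing $B$ with its image under $\pi$ gives
\[
\cE(\pi)\geq\delta\sum_{e\in B}(|e|_\pi-|e|_{\id})=\delta\sum_{t=1}^{n-1}\big(\cut(S_t)-\cut([t])\big).
\]
All terms of the last sum are nonnegative. Since $\cut([t])\leq\delta(\delta+1)/2\leq0.51\delta^2$, a bad $t$ contributes at least $0.09\delta^2$. This bounds the number of bad values.

We claim that a set $S$ with $\cut(S)\leq0.6\delta^2$ differs in at most $54\delta$ elements from the prefix or the suffix of size $|S|$. Split $[n]$ into windows of $\delta$ indices and a shorter remainder. In each window, call the smaller of the two classes defined by $S$ the minority. A window whose minority has size $\mu$ contains at least $\mu\delta/2$ cut pairs. The minorities thus have total size at most $1.2\delta$, and at most $24$ windows have $\mu>\delta/20$. Call the other windows clean.

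Suppose that two clean windows $W<W'$ have opposite majorities. For each $d\in[\delta]$, start at each of the last $d$ indices of $W$ and take steps of length $d$ until reaching $W'$. These $\delta(\delta+1)/2$ paths use disjoint sets of pairs, and each index is an end of at most $\delta$ of them. At least $0.4\delta^2$ paths therefore join the two majorities and contain a cut pair. Every pair $i<j$ on these paths has $i<\min W'$ and $j>\max W$.

If three clean windows $W<W'<W''$ had alternating majorities, the two families of cut pairs would be disjoint, since no pair of $B$ jumps over $W'$. This would give $\cut(S)\geq0.8\delta^2$. So the majority changes at most once along the clean windows, and $S$ is within $24\delta+1.2\delta+\delta\leq27\delta$ elements of a prefix or a suffix. Adjusting its size proves the claim.

Let $t<t'$ lie in $(108\delta,n-108\delta)$, with neither value bad. If one of $S_t\subset S_{t'}$ were close to a prefix and the other to a suffix, we would get $\min(t,n-t')\leq108\delta$, which is false. After a flip, all these sets are thus close to prefixes. The bound on $d_1$ follows from $\|\pi-\id\|_1=\sum_t|S_t\triangle[t]|$. \qed

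\subsection{Uniform control of the outliers: proof of Lemma~\ref{lem:noise}}
\subsubsection{Reduction to a linear process}
We use the contraction principle \citep{LT} in the form given by \citet{MZ}. Let $a_e,b_e,P$ be functions on a finite set, with $|a_e(\pi)-a_e(\pi')|\leq|b_e(\pi)-b_e(\pi')|$ for all $\pi,\pi'$. For independent uniform signs $\epsilon_e$,
\[
\E\max\Big[\sum_e\epsilon_ea_e-P\Big]\leq\E\max\Big[\sum_e\epsilon_eb_e-P\Big].
\]
Let $\zeta_e=g'_e-g_e$, where $g'$ is an independent copy of $g$. These variables are independent, symmetric, take values in $\{0,\pm1\}$, and are nonzero with probability at most $4q$. Set $\zeta_e=0$ outside $X$. Jensen's inequality, followed by contraction given the $|\zeta_e|$, shows that
\[
\E\max\,[-N-P]\leq\E\max\Big[2w\sum_{i<j}\zeta_{ij}(\pi_i-\pi_j)-P(\pi)\Big].
\]
Separate the terms in $\pi_i$ from those in $\pi_j$, and give each group half of $P$. For maxima over any fixed nonempty set of permutations, we obtain
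\begin{equation}\label{eq:linear}
\E\max\,[-N-P]\leq\E\max\,[4w\langle\xi,\pi\rangle-P(\pi)],
\end{equation}
where $\xi$ is one of the two vectors $(\sum_{j>i}\zeta_{ij})_i$ and $(-\sum_{j<i}\zeta_{ji})_i$. In both cases the $\xi_i$ are independent and symmetric, with $\E\xi_i^2\leq d:=4s/n$.

Split $[n]$ into consecutive blocks with sizes between $\delta/5$ and $(\delta+1)/2$. Two adjacent blocks form a clique of $B$. Let $\bar\pi$ replace each entry of $\pi$ by its block average, and let $\TV$ denote the sum of the absolute differences of consecutive entries. Jensen's inequality and the bound $x\leq\delta+h_w(x)/\delta$ give
\begin{equation}\label{eq:blocks}
\sum_ih_w(|\pi_i-\bar\pi_i|)\leq\frac{10f_B(\pi)}\delta,\qquad
\TV(\bar\pi)\leq\frac{25}{\delta^2}\sum_{e\in B}|e|_\pi\leq25n+\frac{25f_B(\pi)}{\delta^3}.
\end{equation}

\subsubsection{Variation within blocks}
Put $\beta=\theta\delta/20$. For $0\leq u\leq w$ we have $h_w(x)\geq2ux-u^2$. Taking $u=w\min(1,|\xi_i|/\beta)$ shows that, for $0\leq x\leq n$,
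\[
4w|\xi_i|x-2\beta h_w(x)\leq4wn(|\xi_i|-\beta)_++2w^2\xi_i^2/\beta.
\]
With $R=\sum_i\E(|\xi_i|-\beta)_+$, the first bound in \eqref{eq:blocks} yields
\begin{equation}\label{eq:fine}
\E\max_\pi\,[4w\langle\xi,\pi-\bar\pi\rangle-\theta f_B(\pi)]\leq\rho:=4wnR+\frac{160\,w^2s}{\theta\delta}.
\end{equation}
Since $(x-\beta)_+\leq x^2/(4\beta)$, we have $R\leq s/\beta$, and so $\rho\leq240wns/(\theta\delta)$.

Now let $n\geq\delta^2\log^2\delta$ and $s\leq\Lambda s_w\leq\Lambda\delta^4$. Set $t=4(\log\delta)/\beta$, which is at most $1$ for large $\delta$. Then $dt^2=O_{\theta,\Lambda}(1)$, and
\[
\E\cosh(t\xi_i)-1\leq e^{dt^2}-1=O_{\theta,\Lambda}(dt^2).
\]
For $x\geq\beta$ we have $x-\beta\leq e^{t(x-\beta)}/t\leq4\delta^{-4}(\cosh(tx)-1)/t$. Hence $R\leq s/\delta^3$ for large $\delta$, and
\[
\frac\rho{n\delta^3}\leq\frac{4\Lambda}w+\frac{160\,\Lambda\delta^2}{\theta n}=o(1).
\]

\subsubsection{Variation between blocks}
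Let $Z_k$ be the sum of $\xi$ over block $k$, and put $a=\theta\delta^3/(100w)$. Scan the blocks from left to right, and close the current run as soon as its sum exceeds $a$ in absolute value. Write $Z(J)$ for the sum over a run $J$. Summation by parts on each run gives
\[
\langle\xi,\bar\pi\rangle\leq a\TV(\bar\pi)+n\sum_J|Z(J)|.
\]
Every run except possibly the last has $|Z(J)|>a$, so $\sum_J|Z(J)|\leq a+\sum_JZ(J)^2/a$. Let $Y_k$ be the sum of the current run before block $k$. It is independent of $Z_k$, and therefore
\[
\E\sum_JZ(J)^2=\E\sum_k(2Y_kZ_k+Z_k^2)\leq4s.
\]
With the second bound in \eqref{eq:blocks}, we get
\[
\E\max_\pi\,[4w\langle\xi,\bar\pi\rangle-\theta f_B(\pi)]
\leq\theta n\delta^3+4wn\Big(a+\frac{4s}a\Big)
\leq n\delta^3\Big(2\theta+\frac{1600\,s}{\theta s_w}\Big).
\]
Together with \eqref{eq:linear} and \eqref{eq:fine}, this proves (i).

\subsubsection{Permutations near the identity}
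For $\pi\in\cC$, put $y=\bar\pi-\overline{\id}$. By \eqref{eq:blocks}, $\TV(y)\leq51\Lambda'n$. For large $\delta$, we can group the blocks into $m$ fixed runs, each containing between $n/(2m)$ and $2n/m$ indices. Then
\[
\sum_J\min_{i\in J}|y_i|\leq\frac{2m}n\|\pi-\id\|_1\leq2n.
\]
Let $M_J$ be the largest absolute partial sum of the $Z_k$ from the start of run $J$. Summation by parts on each run gives
\[
\langle\xi,y\rangle\leq\Big(\sum_J\min_{i\in J}|y_i|+2\TV(y)\Big)\max_JM_J\leq104\,\Lambda'n\max_JM_J.
\]
The sum over a run has variance at most $8s/m$ and consists of independent symmetric terms bounded by $1$. Doob's inequality thus gives $\E M_J^4=O(s^2/m^2+s/m)$, and so
\[
\E\max_JM_J=O\big(\sqrt s\,(1/m+1/s)^{1/4}\big).
\]
Both $N(\id)$ and $\langle\xi,\overline{\id}\rangle$ are centered, and $w\sqrt s\leq\sqrt\Lambda\,\delta^3$. Combining these facts with \eqref{eq:linear} and \eqref{eq:fine}, we find
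\[
\frac1{n\delta^3}\,\E\max_{\pi\in\cC}\,[N(\id)-N(\pi)]
\leq\theta\Lambda'+o(1)+O\big(\Lambda'\sqrt\Lambda\,(1/m+1/s)^{1/4}\big).
\]
Choosing $\theta$ small, then $m$ and $s_0$ large, and finally $\delta_0$ large proves (ii). \qed

\end{document}
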